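\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}

\begin{document}

\begin{center}
{\bf\Large A Counting Proof for Divide and Conquer\\[4pt] Local Average Regression}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Chang, Lin and Wang studied local average regression on a sample divided into blocks. They found that averaging all blocks gives the optimal learning rate when every block covers the input space and can fail otherwise, while averaging only the blocks with a sample near the query works for any number of blocks. We derive these results, lower bounds included, from two elementary lemmas and no outside theorem. The random number of participating blocks is controlled by letting the samples in each cell of a partition share one unit. The lower bounds on the rate follow from the Cauchy--Schwarz inequality for a constant regression function. One correction is necessary. If the weights may reach beyond the bandwidth, their tail must be bounded in mean square, and we give a counterexample to the original first-moment version.

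\medskip
\noindent{\bf KEY WORDS: Divide and Conquer, Local Average Regression, Learning Rate, Exchangeability}
\end{abstract}

\section{Introduction}

Many data sets are too large, or too widely dispersed, to be processed on one machine. A common remedy is to cut the $N$ samples into $m$ blocks, fit each block separately and average the fits. This scheme is known as the average mixture (AVM). For kernel ridge regression it keeps the full-sample learning rate when $m$ is not too large \citep{Zhang2015}; see \citet{Gao2023} for a survey.

\citet{Chang2016}, hereafter CLW, applied AVM to local average regression (LAR). Their Theorem 1 gives the rate $N^{-2r/(2r+d)}$ on one machine. Their Theorem 2 says that AVM-LAR keeps this rate if every block has a sample within the bandwidth $h$ of every point, and quantifies its failure otherwise. Their Theorem 4 says that the rate holds for every $m$ if only the \emph{active} blocks, those with a sample within $h$ of the query, are averaged.\footnote{Theorem numbers and comments on CLW refer to the arXiv version. We have not checked them against the journal version.} Later work treats distributed nearest neighbor rules \citep{Qiao2019}, selection of blocks by nearest neighbor distance \citep{Ryu2022}, and selection of blocks under privacy constraints \citep{Lin2025}. These papers concern other estimates, and we know of no second proof of the theorems of CLW.

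The first aim of this paper is one short proof of all three theorems. CLW use a second bias--variance decomposition across blocks, quasi-uniform point sets, and two results from \citet{Gyorfi2002}: an empty-ball estimate and the minimax lower bound. We need none of these. The main difficulty is that the number $m_0$ of active blocks is random and may be far smaller than $m$. The variance calculation in CLW puts $m$ in the place of $m_0$, which is not valid when some blocks are inactive. We handle $m_0$ by a counting argument of a few lines.

The second aim is to settle the hypotheses. We prove both parts of Theorem 2 of CLW under its printed conditions (C) and (D), with the printed constant in the negative part. Theorems 1 and 4 of CLW are false as printed. They assume a bound on the mean of the total weight $T$ outside the bandwidth, whereas their proof needs the same bound on $(\E T^2)^{1/2}$ and obtains it by using Jensen's inequality in the wrong direction. We prove them with this norm and the original right-hand sides, and show that no $L^p$ norm with $p<2$ suffices. For weights that vanish outside the bandwidth, the two versions coincide. Theorem 3 of CLW, on a data-dependent bandwidth, also fails as stated (Section \ref{sec:dd}), and we do not repair it.

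Several ingredients are classical. The conditional bias--variance bound and the use of small cells follow \citet[Chapters 4 and 5]{Gyorfi2002}, and CLW already view the combined estimate as a single LAR. Exchanging the test point with a sample point is a device of \citet{Stone1977}, and it also underlies the Good--Turing estimate \citep{Good1953,Maurer2022}. For $m=1$ our counting lemma is, up to a constant, the known covering bound on the missing mass \citep{Berend2012}. What we add is the extension to blocks, and the observation that the stated lower bounds need no minimax theory.

Sections \ref{sec:avm} and \ref{sec:qual} state the theorems. Section \ref{sec:ex} examines their hypotheses through examples, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:con} concludes.

\section{Divide and Conquer Local Average Regression}\label{sec:avm}

We fix the notation, and then state the results for one machine and for the plain average.

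\subsection{Local Average Regression}

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $D=\{(X_i,Y_i)\}_{i=1}^N$ and $(X,Y)$ be independent draws from a distribution $\rho$ on $\mathcal X\times[-M,M]$. Write $\rho_X$ for the marginal, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $B_h(x)$ for the closed ball of radius $h$ about $x$. The regression function $f_\rho(x)=\E\{Y|X=x\}$ is assumed to lie in
$$
\mathcal F^{c_0,r}=\{f:\mathcal X\to[-M,M]\ :\ |f(x)-f(x')|\le c_0\|x-x'\|^r\ \text{for all } x,x'\},\qquad c_0,r>0.
$$
An LAR estimate is $f_{D,h}(x)=\sum_{i=1}^NW_{h,X_i}(x)Y_i$, where the weights are nonnegative measurable functions of $x$ and the inputs, with sum one. To accommodate the convention $0/0=0$, we allow all weights to vanish when $B_h(x)$ contains no input. Put
$$
Q_D=\sum_{i=1}^NW^2_{h,X_i}(X),\qquad T_D=\sum_{i=1}^NW_{h,X_i}(X)I_{\{\|X-X_i\|>h\}},
$$
and write $\|Z\|_p=(\E|Z|^p)^{1/p}$ for a random variable $Z$.

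By $h\sim N^{-1/(2r+d)}$ we mean that $a^{-1}\le hN^{1/(2r+d)}\le a$ for a fixed $a$. Then $h^{2r}$ and $1/(Nh^d)$ both have order $N^{-2r/(2r+d)}$. Moreover, a cubic grid partitions $\mathcal X$ into $L$ Borel cells of diameter at most $h$, where
\begin{equation}\label{eq:L}
L\le c_{\mathcal X}h^{-d},\qquad c_{\mathcal X}=(a+\sqrt d\,\mathrm{diam}\,\mathcal X)^d.
\end{equation}

\subsection{Learning Rate of LAR}

Each theorem asserts, for a certain estimate $g$, that
\begin{equation}\label{eq:rate}
C_0N^{-2r/(2r+d)}\le\sup_{f_\rho\in\mathcal F^{c_0,r}}\E\{\|g-f_\rho\|_\rho^2\}\le C_1N^{-2r/(2r+d)}.
\end{equation}
The supremum is over all $\rho$ with $f_\rho\in\mathcal F^{c_0,r}$ and with a given marginal at which the hypotheses hold. We say that $g$ \emph{has the optimal rate} if the upper bound holds for every such marginal, and the lower bound holds for every such marginal with a bounded density. The positive constants depend only on $d,r,M,a,c_{\mathcal X}$ and the constants $c_k$ in the hypotheses, except that $C_0$ also depends on the density bound. They do not depend on $N$ or $m$.

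In particular, if the hypotheses hold for all marginals and $\mathcal X$ has positive volume, then (\ref{eq:rate}) holds with the supremum taken over all marginals too. The lower bound cannot hold at each marginal separately, since at a point mass the sample mean has error at most $M^2/N$. CLW take it from a theorem on the uniform distribution on $[0,1]^d$, a marginal that is covered here. The word ``optimal'' refers to the minimax theory of \citet{Stone1982}, which we do not use.

\begin{theorem}\label{thm:lar}
Let $h\sim N^{-1/(2r+d)}$, and assume
$$
\text{\rm(A)}\quad \E Q_D\le\frac{c_1}{Nh^d},\qquad\qquad
\text{\rm(B$_2$)}\quad \|T_D\|_2\le\frac{c_2}{\sqrt{Nh^d}}.
$$
Then $f_{D,h}$ has the optimal rate.
\end{theorem}

We keep the letters that CLW use for the conditions. The subscript $2$ marks a condition in which their $\|\cdot\|_1$ is replaced by $\|\cdot\|_2$.

\subsection{AVM-LAR}

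Divide $D$, independently of its values, into blocks $D_1,\dots,D_m$ of size $n=N/m$. Let $f_{j,h}$, $Q_j$ and $T_j$ be the quantities $f_{D,h}$, $Q_D$ and $T_D$ computed from $D_j$ alone. The AVM-LAR estimate is
$$
\overline f_h=\frac1m\sum_{j=1}^mf_{j,h}.
$$
Call $D_j$ \emph{active at $x$} if it has an input in $B_h(x)$. Let $\mathcal E$ be the event that every block is active at every $x\in\mathcal X$, that is, that every block has mesh norm at most $h$. We use the following conditions, each required for all $j$:
$$
\text{(C)}\quad \E Q_j\le\frac{c_3}{nh^d},\qquad
\text{(D)}\quad T_j=0\ \text{a.s.},\qquad
\text{(D$^*_2$)}\quad \|T_j\|_2\le\frac{c_4}{\sqrt{Nh^d}}.
$$

\begin{theorem}\label{thm:avm}
{\rm(i)} Let $h\sim N^{-1/(2r+d)}$. Assume {\rm(C)} and either {\rm(D)} or the weaker {\rm(D$^*_2$)}. Then
$$
\sup_{f_\rho\in\mathcal F^{c_0,r}}\E\{\|\overline f_h-f_\rho\|_\rho^2I_{\mathcal E}\}\le C_1N^{-2r/(2r+d)}.
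$$
If $\Pb\{\mathcal E\}>0$ and the expectations in the hypotheses and in (\ref{eq:rate}) are taken given $\mathcal E$, then $\overline f_h$ has the optimal rate.

{\rm(ii)} Let $\mathcal X$ have volume at least one, and assume {\rm(D)} for every marginal. For each $h\ge\frac12(n+2)^{-1/d}$ there is a distribution $\rho$ with $f_\rho\in\mathcal F^{c_0,r}$ such that
\begin{equation}\label{eq:neg}
\E\{\|\overline f_h-f_\rho\|_\rho^2I_{\mathcal E^c}\}\ge\frac{M^2\{(2h)^{-d}-2\}}{3n}.
\end{equation}
\end{theorem}

CLW phrase the two cases as the event $\mathcal E$ holding or failing. Part (i) covers both restriction to $\mathcal E$ and conditioning on it. Inequality (\ref{eq:neg}) implies the same bound for the unconditional error and for the error given $\mathcal E^c$. Since (\ref{eq:neg}) is not invariant under rescaling, it needs a normalization of $\mathcal X$. CLW leave this implicit, and ours includes the unit cube.

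\section{Qualified AVM-LAR}\label{sec:qual}

The loss in (\ref{eq:neg}) comes from inactive blocks, which contribute zeros to the average. The qualified estimate of CLW leaves them out. With $m_0(x)$ the number of blocks active at $x$, it is
$$
\hat f_h(x)=\frac1{m_0(x)}\sum_{j:\,D_j\text{ active at }x}f_{j,h}(x),
$$
and $\hat f_h(x)=0$ if $m_0(x)=0$. The next result is their Theorem 4 with the corrected norm.

\begin{theorem}\label{thm:qual}
Let $h\sim N^{-1/(2r+d)}$. Assume {\rm(C)} and, for all $j$,
$$
\text{\rm(E$_2$)}\quad \|T_j\|_2\le\frac{c_5}{m\sqrt{nh^d}}.
$$
Then $\hat f_h$ has the optimal rate, whatever the number of blocks. Explicitly,
\begin{equation}\label{eq:explicit}
\E\{\|\hat f_h-f_\rho\|_\rho^2\}\le3c_0^2h^{2r}+\frac{12M^2(c_3+c_5^2+c_{\mathcal X})}{Nh^d}.
\end{equation}
\end{theorem}

Suppose that only the original condition $\E T_j\le c_5/(m\sqrt{nh^d})$ is assumed. Since $T_j^2\le T_j$, our proof still gives (\ref{eq:explicit}), with $c_5/\sqrt{nh^d}$ in place of $c_5^2/(Nh^d)$. Section \ref{sec:counter} shows that this larger order is attained when $m=1$.

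\section{Examples}\label{sec:ex}

This section is not used in the proofs. Its first two examples rely on Lemma \ref{lem:count} below.

\subsection{The Naive Kernel}\label{sec:naive}

Give equal weights to the $S$ inputs of $D_j$ in $B_h(X)$. Then $T_j=0$ and
$$
Q_j\le\frac2{S+1}\le2\,\frac{1-S/n}{S+1}+\frac2n.
$$
Lemma \ref{lem:count}, applied to $D_j$ cut into $n$ blocks of size one, gives $\E Q_j\le2(L+1)/n\le4L/n$. So (C), (D) and (E$_2$) hold, and Theorem \ref{thm:qual} applies to every marginal and every $m$.

\subsection{The Exponent Two Cannot Be Lowered}\label{sec:counter}

Fix $1\le p<2$. Take $d=r=c_0=M=m=1$, $\mathcal X=[0,1]$ and $h=N^{-1/3}$, with $N$ a perfect cube. We may take $L=1/h$, so that $L/N=1/(Nh)=h^2$. Let $k=\lceil h^{-p}\rceil$ and
$$
G=\{X<\min(X_1,\dots,X_k)\},\qquad H=\{B_h(X)\text{ contains no input}\}.
$$
Use the weights $1/N$ on $G\cup H$ and the naive kernel elsewhere. For every marginal, $\Pb\{G\}\le1/(k+1)\le h^p$ by symmetry, and $\Pb\{H\}\le h^2$ by Lemma \ref{lem:count}. With Section \ref{sec:naive}, this gives
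$$
\E Q_D\le\frac5{Nh},\qquad \|T_D\|_p\le(h^p+h^2)^{1/p}\le\frac2{\sqrt{Nh}}.
$$
Thus the hypotheses of Theorems \ref{thm:lar} and \ref{thm:qual} hold with $\|\cdot\|_p$ in place of $\|\cdot\|_2$.

Now let $X$ be uniform and $Y=X$. On $G\setminus H$, both $f_{D,h}(X)$ and $\hat f_h(X)$ equal the sample mean $\overline X$. The error is at least $1/8$ if in addition $X\le1/4$ and $\overline X\ge3/8$. By Chebyshev's inequality for $\overline X$, all this happens with probability at least
$$
\frac1{k+1}-h^2-\Big(\frac34\Big)^k-\frac6N=(1-o(1))h^p.
$$
The mean squared error is therefore at least $(1-o(1))N^{-p/3}/64$, which is not $O(N^{-2/3})$. The case $p=1$ contradicts Theorems 1 and 4 of CLW as printed.

\subsection{A Data-Dependent Bandwidth}\label{sec:dd}

Theorem 3 of CLW asserts a distribution-free rate, when $r<d/2$, for a bandwidth $\tilde h$ that is at least the mesh norm of every block. Take $r=1$, $\mathcal X=[0,1]^3$ and the naive kernel. Let $X$ be uniform on $[0,1/2]^3$ and let $Y$ be its first coordinate. Every mesh norm is at least $\sqrt3/2$, the diameter of the support, and their choice of $\tilde h$ is at most $\sqrt3$. Hence all weights equal $1/n$, so $T_j=0$ and $Q_j\le3^{3/2}/(n\tilde h^3)$. The conditions on the weights hold, but the estimate is constant on the support. Its error is at least $\mathrm{Var}\,Y=1/48$ for every $N$.

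\section{Proofs}\label{sec:proofs}

\subsection{Two Lemmas}

Each of the three estimates has the form $g(X)=\sum_{i=1}^Nw_iY_i$, where the $w_i\ge0$ depend only on $X,X_1,\dots,X_N$ and have sum at most one. Put
$$
w_0=1-\sum_{i=1}^Nw_i,\qquad V=\sum_{i=0}^Nw_i^2,\qquad T=\sum_{i=1}^Nw_iI_{\{\|X-X_i\|>h\}}.
$$

\begin{lemma}\label{lem:rate}
If $h\sim N^{-1/(2r+d)}$ and $\E\{V+T^2\}\le c/(Nh^d)$ for a constant $c$, then $g$ has the optimal rate. The same is true if all expectations are taken given an event determined by $X_1,\dots,X_N$.
\end{lemma}

\begin{proof}
Let $\E^*$ denote expectation given $X,X_1,\dots,X_N$. Under $\E^*$, the variance of $g(X)$ is at most $M^2\sum_{i\ge1}w_i^2$. Its bias is $\sum_{i\ge1}w_i(f_\rho(X_i)-f_\rho(X))-w_0f_\rho(X)$, which is at most $c_0h^r+2MT+Mw_0$ in absolute value. Hence
\begin{equation}\label{eq:upper}
\E^*\{(g(X)-f_\rho(X))^2\}\le3c_0^2h^{2r}+3M^2V+12M^2T^2,
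\end{equation}
and taking expectations gives the upper bound.

For the lower bound, let $\rho_X$ have density at most $\kappa$, and let $Y$ be $0$ or $M$ with equal probabilities, independently of $X$. Then $f_\rho\equiv M/2$, and the left side of (\ref{eq:upper}) equals $M^2V/4$. The number $S$ of inputs in $B_h(X)$ has mean at most $\kappa N(2h)^d$, even given $X_1,\dots,X_N$. Since $1-T$ is the sum of $w_0$ and $S$ other weights, $1-T\le\sqrt{(1+S)V}$ by the Cauchy--Schwarz inequality. Taking expectations and applying that inequality again,
$$
\E V\ge\frac{(1-\E T)^2}{1+2^d\kappa Nh^d}.
$$
If $Nh^d\ge4c$, then $\E T\le\|T\|_2\le1/2$ and the lower bound follows. Otherwise $N$ is bounded by a constant, and $V\ge1/(N+1)$ suffices.
\end{proof}

\begin{lemma}\label{lem:count}
Let $h>0$, let $\mathcal X$ be partitioned into $L$ Borel cells of diameter at most $h$, and write $m_0=m_0(X)$. For all $m$, $n$ and $\rho_X$,
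$$
\E\left\{\frac{1-m_0/m}{m_0+1}\right\}\le\frac LN.
$$
\end{lemma}

\begin{proof}
Give each cell one unit. Split it equally among the blocks that have an input in the cell, and split the part of each block equally among its inputs in the cell. The $N$ inputs receive at most $L$ in total. Their shares have a common distribution, as one sees by permuting the blocks and the inputs within a block. So each share has mean at most $L/N$.

Now replace the first input of $D_j$ by $X$, which does not change the joint law of the inputs. Suppose that the original $D_j$ is inactive at $X$. Then $X$ is the only input of its block in its cell, and at most $m_0$ other blocks meet that cell. So $X$ receives at least $1/(m_0+1)$. Therefore
$$
\E\left\{\frac{I_{\{D_j\text{ is inactive at }X\}}}{m_0+1}\right\}\le\frac LN,
$$
and averaging over $j$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lar}}

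Here $T=T_D$ and $V=Q_D+w_0^2$, and $w_0=0$ unless $B_h(X)$ contains no input. By Lemma \ref{lem:count} with $m=1$, that event has probability at most $L/N\le c_{\mathcal X}/(Nh^d)$. Apply Lemma \ref{lem:rate}. \qed

\subsection{Proof of Theorem \ref{thm:avm}}

(i) On $\mathcal E$ we have $w_0=0$, so that
$$
V=\frac1{m^2}\sum_{j=1}^mQ_j,\qquad T^2=\Big(\frac1m\sum_{j=1}^mT_j\Big)^2\le\frac1m\sum_{j=1}^mT_j^2.
$$
The right-hand sides have means at most $c_3/(Nh^d)$ and $c_4^2/(Nh^d)$, with $c_4=0$ under (D). For the first claim, multiply (\ref{eq:upper}) by $I_{\mathcal E}$ and take expectations. For the second, apply Lemma \ref{lem:rate} given $\mathcal E$.

(ii) Put $s=(2h)^{-d}-2$. Then $s\le n$, and we may assume $s>0$. The integer $\ell=\lceil2s\rceil+1$ satisfies
$$
2s+1\le\ell\le2n+1,\qquad \ell+1<2s+4\le h^{-d}.
$$
A uniformly random translate of the cubic lattice with spacing $(\ell+1)^{-1/d}>h$ has on average at least $\ell+1$ points in $\mathcal X$. So $\mathcal X$ contains $\ell+1$ points at mutual distances greater than $h$. Give mass $q=1/(2n+1)$ to each of $\ell$ of them, give the remaining mass to the last, and let $Y\equiv M$.

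At a point of mass $q$, a block returns $M$ if it contains that point, and returns $0$ otherwise, by (D). The bias of $\overline f_h$ there is $-M(1-q)^n$. Since $(1-q)^{2n}\ge1/e$ and $s\le n$,
$$
\E\{\|\overline f_h-f_\rho\|_\rho^2\}\ge M^2\ell q(1-q)^{2n}\ge\frac{M^2}e\cdot\frac{2s+1}{2n+1}\ge\frac{M^2s}{3n}.
$$
The error vanishes on $\mathcal E$, so this is (\ref{eq:neg}). \qed

\subsection{Proof of Theorem \ref{thm:qual}}

Here $T$ is the average of $T_j$ over the active blocks, or zero if there are none. Thus $T^2\le\sum_jT_j^2$, and (E$_2$) gives $\E T^2\le c_5^2/(Nh^d)$.

Next, $V=1$ if $m_0=0$, and $V=m_0^{-2}\sum_{j\text{ active}}Q_j$ otherwise. If $m_0\ge m/2$, then $V\le4m^{-2}\sum_jQ_j$. If $m_0<m/2$, then $1-m_0/m>1/2$, and $V\le2/(m_0+1)$ because $Q_j\le1$. In both cases
$$
V\le\frac4{m^2}\sum_{j=1}^mQ_j+4\,\frac{1-m_0/m}{m_0+1}.
$$
By (C), Lemma \ref{lem:count} and (\ref{eq:L}), $\E V\le4(c_3+c_{\mathcal X})/(Nh^d)$. Lemma \ref{lem:rate} gives the optimal rate, and (\ref{eq:upper}) gives (\ref{eq:explicit}). \qed

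\section{Conclusion}\label{sec:con}

The learning rates of LAR, AVM-LAR and qualified AVM-LAR are governed, from above and below, by the sum of squared weights and the weight outside the bandwidth. Leaving out the inactive blocks changes the bound on the first quantity by a constant factor and a term of order $L/N$, whatever the number of blocks. The second quantity has to be controlled in mean square.

The upper bounds use the geometry of $\mathcal X$ only through the number $L$ of cells, so they extend to any metric space satisfying $L\le c_{\mathcal X}h^{-d}$. The symmetry in Lemma \ref{lem:count} does use equal block sizes and a common distribution. Heterogeneous blocks are left for future study.

\end{document}
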